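# A Short Proof that Graph Voyagers Estimate General RWKs without Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the central theorem of Choromanski, Reid, Sehanobish and Dubey (2025): their linear time *graph voyagers* (GVoys) estimate general random walk kernels (RWKs) without bias. After averaging over its own walks and anchors, the feature of a graph is a linear combination of the graph's label-sequence counts. The coefficients are orthogonal random variables that do not depend on the graph, so the theorem is an instance of Parseval's identity. The argument uses only scalars, and it treats labels, anchor points and any number of walkers together. It applies whenever the estimator has an expectation.

## 1 INTRODUCTION

Graph kernels measure the similarity of two graphs, often by counting the substructures they have in common. Walks are a classical choice of substructure. Counting common walks directly is expensive, since it involves an auxiliary graph of quadratic size.

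**Random walk kernels.** Let $\mathrm G_1,\mathrm G_2$ be undirected, unweighted graphs with $N_1,N_2$ vertices. Each vertex $x$ has a degree $d(x)$ and a label $\mathcal L(x)$ from a finite set. Unlabelled graphs are the case of a single label. The *direct product* $\mathrm G_1\times\mathrm G_2$ has a vertex $(x_1,x_2)$ for each pair with $\mathcal L(x_1)=\mathcal L(x_2)$. Two such pairs are adjacent when they are adjacent in both coordinates.

Given $\mathbf v_i,\mathbf w_i\in\mathbb R^{N_i}$, define vectors on the vertices of the product by $\mathbf v(x_1,x_2)=\mathbf v_1(x_1)\mathbf v_2(x_2)$ and $\mathbf w(x_1,x_2)=\mathbf w_1(x_1)\mathbf w_2(x_2)$. The RWK with coefficients $(\mu_n)_{n\ge0}$ is

$$\mathrm K_{\mathrm{RWK}}(\mathrm G_1,\mathrm G_2)=\sum_{n=0}^\infty\mu_n\kappa_n,\qquad \kappa_n:=\mathbf v^\top\mathbf A^n_{\mathrm G_1\times\mathrm G_2}\mathbf w, \tag{1}$$

where $\mathbf A$ denotes the adjacency matrix.

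**Linear time estimation.** Choromanski et al. (2025) introduced GVoys, which estimate Eq. 1 in expected time $\mathcal O(N_1+N_2)$. Their main result (their Thm. 4.1) is that the estimator is unbiased. Their proof takes a square root of the matrix series, splits it into Kronecker products, and estimates the pieces by graph random features. It then adapts the calculation five times: for length signs, for the normalization over walkers, for shared halting, for anchors, and for labels. This suggests a question:

*Can a single calculation account for all of these ingredients?*

We show that it can. The estimator is a product $\phi_1\phi_2$ of two scalar features, one per graph, which are independent given some shared random variables. Let $W_i(s)$ be the weighted number of walks in $\mathrm G_i$ with label sequence $s$. We exhibit random variables $\eta(s)$ with

$$\mathbb E[\phi_i\mid\text{shared}]=\sum_sW_i(s)\,\eta(s),\qquad \mathbb E[\eta(s)\eta(t)]=\mu_{|s|}\,\mathbb I(s=t). \tag{2}$$

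**The first identity involves one graph, and the second involves no graph at all.** Together they give the theorem. No matrix square root or Kronecker product is needed, and no special case has to be proved first and then extended.

**Paper organization.** Sec. 2 discusses earlier work. Sec. 3 sets out the preliminaries and the algorithm, and Sec. 4 states the results. Secs 5 and 6 contain the conclusion and further remarks. Complete proofs are in App. A.

## 2 RELATED WORK

The algorithm and the theorem are due to Choromanski et al. (2025), whose App. A.1 is the only earlier proof we know. It already uses inverse-probability weights and the cancellation of random signs. Our contribution is the expansion in Eq. 2, which allows each of these facts to be used just once. GVoys build on graph random features (Choromanski, 2023; Reid et al., 2024). From that work we take the idea of joining two walks that meet, and of counting the possible meeting points by a convolution.

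Writing a walk kernel as an inner product of label-sequence counts goes back to Gärtner et al. (2003). See Vishwanathan et al. (2010) for general RWKs and Kriege et al. (2019) for explicit feature maps. Recently, Iamaletdinov et al. (2026) used this representation to design a simpler estimator, which samples a common length and label sequence. They treat normalized adjacency matrices, edge labels and nonnegative summable $\mu$. Their short unbiasedness argument concerns that estimator and does not prove the theorem for GVoys.

The other ideas we use are classical: inverse-probability weighting (Horvitz and Thompson, 1952), orthogonality of products of signs (Walsh, 1923), and random truncation of a series (see Rhee and Glynn, 2015). Kar and Karnick (2012) combined products of sign projections with a random degree to approximate dot product kernels. Our proof does not invoke any result from the papers in this section.

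## 3 GRAPH VOYAGERS AND LABEL SEQUENCES

### 3.1 Preliminaries: Counting Walks by Their Labels

A *word* of length $|s|=n\ge0$ is a sequence of labels $s=(s_0,\dots,s_n)$. A walk $(x_0,\dots,x_n)$ *spells* the word $(\mathcal L(x_0),\dots,\mathcal L(x_n))$. Define

$$W_i(s):=\sum_{\substack{\text{walks }(x_0,\dots,x_n)\text{ in }\mathrm G_i\\ \text{that spell }s}}\mathbf v_i(x_0)\,\mathbf w_i(x_n).$$

A walk in $\mathrm G_1\times\mathrm G_2$ is the same thing as a pair of walks, one in each graph, that spell the same word. Hence

$$\kappa_n=\sum_{|s|=n}W_1(s)W_2(s). \tag{3}$$

### 3.2 The Estimator

The parameters are a number of rounds $m\ge1$, anchor counts $1\le r_i\le N_i$, a halting probability $p=1-q\in(0,1)$, and a *modulation function* $f$ satisfying

$$\sum_{a+b=n}f_af_b=\mu_n\qquad(n\ge0). \tag{4}$$

We allow $f$ to be negative or complex, and fix one square root of each $f_l$. No complex conjugates are taken anywhere. Below is Alg. 1 of Choromanski et al. (2025), with the running load written out as a product.

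---

**Algorithm 1** (GVoys). All draws are independent.

1. *Shared variables.* For each round $k=1,\dots,m$, draw a halting time $T_k\in\{0,1,\dots\}$ with $\Pr(T_k\ge l)=q^l$. Draw uniform signs $g(l,k)$ and $z(c,l,k)$ for all steps $l\ge0$ and labels $c$. For a word $\alpha$ of length $l$, write

$$\xi_k(\alpha):=\mathbb I(T_k\ge l)\,\frac{\sqrt{f_l}}{\sqrt{mq^l}}\;g(l,k)\prod_{j=0}^l z(\alpha_j,j,k). \tag{5}$$

2. *Anchors.* In each $\mathrm G_i$, draw a uniformly random set of $r_i$ vertices. These index the columns of an $N_i\times r_i$ matrix $\mathbf C_i$, initially zero.

3. *Deposits.* For each $i$, each round $k$ and each vertex $x_0$ of $\mathrm G_i$, run a simple random walk $x_0,x_1,\dots$. Whenever $x_l$ is an anchor, add to $\mathbf C_i[x_0,x_l]$ the deposit

$$\sqrt{N_i/r_i}\;\,d(x_0)\cdots d(x_{l-1})\;\xi_k\big(\mathcal L(x_0),\dots,\mathcal L(x_l)\big). \tag{6}$$

4. *Second copy.* Repeat steps 1 and 3 with fresh walks and fresh shared variables, written with primes, to obtain $\mathbf D_1,\mathbf D_2$.

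**Output:** $\widehat{\mathrm K}:=\phi_1\phi_2$, where $\phi_i:=\mathbf v_i^\top\mathbf C_i\mathbf D_i^\top\mathbf w_i$.

---

Halting is expressed by the indicator in Eq. 5. We may therefore regard the walks as unstopped and independent of the shared variables, although only $T_k$ hops need to be simulated. A walk from an isolated vertex consists of step $0$ alone. The two inputs have independent walks and anchors even when $\mathrm G_1=\mathrm G_2$.

**Anchors.** As in the original proof (their Eq. 24), anchors select a common set of columns of $\mathbf C_i$ and $\mathbf D_i$, and do not stop the walkers. The original pseudocode places the anchor test in the loop condition, but it must be read as governing only the deposit. Otherwise, with one anchor, no deposit could follow a hop.

### 3.3 Time Complexity

Building $\mathbf C_i$ takes at most $N_i\sum_k(T_k+1)$ steps, a quantity with mean $mN_i/p$. Given $f$ and adjacency arrays, each step costs $\mathcal O(1)$ operations, because the products in Eqs 5 and 6 are updated one factor at a time. Deposits can be accumulated directly into the vectors $\mathbf C_i^\top\mathbf v_i$ and $\mathbf D_i^\top\mathbf w_i$. The expected cost of $\widehat{\mathrm K}$ is therefore $\mathcal O(m(N_1+N_2)/p)$.

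## 4 THEORETICAL ANALYSIS

The main result holds for all graphs, labels, vectors and parameters allowed above.

**Theorem 4.1** (Unbiasedness; Choromanski et al., 2025)**.** *Whenever the output of Alg. 1 has an expectation, that is, $\mathbb E|\widehat{\mathrm K}|<\infty$, the series in Eq. 1 converges absolutely and*

$$\mathbb E\big[(\mathbf v_1^\top\mathbf C_1\mathbf D_1^\top\mathbf w_1)(\mathbf v_2^\top\mathbf C_2\mathbf D_2^\top\mathbf w_2)\big]=\mathrm K_{\mathrm{RWK}}(\mathrm G_1,\mathrm G_2).$$

*Proof sketch.* Two deposits at the same anchor describe one walk with a cut point. Their degree and anchor factors cancel the probability of sampling it, which gives the first identity in Eq. 2. Different words, cuts or rounds carry different products of signs, which gives the second. Eq. 3 identifies the result as the RWK. The full proof is in App. A.1. □

The original statement leaves the existence of the expectation implicit. Making it explicit loses nothing, since it is part of the conclusion. A sufficient condition is $\sum_l\sqrt{|f_l|}\,(\Delta/\sqrt q)^l<\infty$, with $\Delta$ the largest degree, because Eqs 5 and 6 then show that $\widehat{\mathrm K}$ is bounded. This is the finiteness assumption in their Thm. 4.2, and the exponential kernel, with $f_l=(\lambda/2)^l/l!$, always satisfies it. The following example, which is not used in the proof, shows that the proviso cannot be omitted.

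**Proposition 4.2** (The expectation need not exist)**.** *There is a convergent geometric RWK for which $\mathbb E|\widehat{\mathrm K}|=\infty$.*

*Proof sketch.* Compare a single edge with a large clique. The feature of the edge stays away from zero, while that of the clique has a heavy tail. See App. A.2. □

## 5 CONCLUSION

On average over its walks and anchors, a GVoys feature is a random linear projection of the graph's label-sequence counts. The coefficients of this projection are orthogonal, with second moments $\mu_{|s|}$. This explains unbiasedness for labelled and unlabelled graphs alike, with or without anchors.

## 6 ADDITIONAL DISCUSSION

### 6.1 The Length Signs Are Redundant

The original argument uses $g$ to match lengths and $z$ to match labels. In ours, the cancellation comes from $z$ alone. In fact, setting $g\equiv1$ does not change the distribution of the output. To see this, put $g(-1,k)=1$ and $\tilde z(c,l,k)=g(l-1,k)\,g(l,k)\,z(c,l,k)$. These are again independent uniform signs, and $\prod_{j\le l}\tilde z(\alpha_j,j,k)=g(l,k)\prod_{j\le l}z(\alpha_j,j,k)$.

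### 6.2 Graph Embeddings

Each $\phi_i$ is computed without reference to the other graph. Run Alg. 1 independently $d_{\mathrm G}$ times, stack each graph's features, and divide by $\sqrt{d_{\mathrm G}}$. This gives the embeddings of Choromanski et al. (2025). Their dot product is an average of copies of $\widehat{\mathrm K}$, so it is unbiased by Thm. 4.1.

# Appendix

## A THEORY

### A.1 Proof of Thm. 4.1: Unbiasedness

*Proof.* Write $\mathbb E_T$ for expectation given all the halting times. Once these are fixed, every sum up to Eq. 9 has finitely many nonzero terms. Put $\xi=\sum_k\xi_k$ and $h_l=\#\{k:T_k\ge l\}/(mq^l)$, and likewise with primes. Note that $\mathbb E[h_ah'_b]=1$.

**Average over the walks and anchors.** Expand $\phi_i$ as a sum over pairs of deposits at the same anchor, one in $\mathbf C_i$ and one in $\mathbf D_i$. Join the first walker's path to the reverse of the second's. The possible terms are then indexed by a walk $(x_0,\dots,x_n)$, a cut $a\in\{0,\dots,n\}$, and two rounds $k,k'$.

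Such a term is present exactly when the two walkers begin with $x_0,\dots,x_a$ and $x_n,\dots,x_a$ respectively, and $x_a$ is an anchor. This has probability $\pi=\frac{r_i}{N_i}\prod_{j\ne a}d(x_j)^{-1}$. If the walk spells $s$, then by Eq. 6 the term equals

$$\pi^{-1}\,\mathbf v_i(x_0)\,\mathbf w_i(x_n)\;\xi_k(s_0,\dots,s_a)\;\xi'_{k'}(s_n,\dots,s_a).$$

On averaging, $\pi$ cancels and we obtain

$$\mathbb E[\phi_i\mid\text{shared}]=\sum_sW_i(s)\,\eta(s),\qquad \eta(s_0,\dots,s_n):=\sum_{a=0}^{n}\xi(s_0,\dots,s_a)\,\xi'(s_n,\dots,s_a). \tag{7}$$

**Average over the signs.** The set of $z$-variables occurring in $\xi_k(\alpha)$ determines both $k$ and $\alpha$. So if $(k,\alpha)\ne(j,\beta)$, some $z$-variable occurs exactly once in $\xi_k(\alpha)\xi_j(\beta)$, and this product averages to zero. Only the squares remain, and Eq. 5 gives

$$\mathbb E_T[\xi(\alpha)\xi(\beta)]=\mathbb I(\alpha=\beta)\,f_{|\alpha|}h_{|\alpha|}.$$

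The same holds for the independent copy $\xi'$. The two halves of a cut word determine both the word and the cut, so

$$\mathbb E_T[\eta(s)\eta(t)]=\mathbb I(s=t)\sum_{a+b=|s|}f_af_b\,h_ah'_b. \tag{8}$$

**Multiply.** Given the shared variables, $\phi_1$ and $\phi_2$ are independent. Hence Eqs 7, 8 and 3 yield

$$\mathbb E_T\widehat{\mathrm K}=\sum_{s,t}W_1(s)W_2(t)\,\mathbb E_T[\eta(s)\eta(t)]=\sum_{a,b\ge0}f_af_b\,\kappa_{a+b}\,h_ah'_b. \tag{9}$$

Taking expectations term by term and using Eq. 4, we conclude that

$$\mathbb E\widehat{\mathrm K}=\sum_{a,b}f_af_b\,\kappa_{a+b}=\sum_n\mu_n\kappa_n.$$

**Justifying the last step.** If $f,\mathbf v_i,\mathbf w_i\ge0$, the termwise expectation is monotone convergence. In general, by Fubini's theorem, it suffices to show that $\sum_{a,b}|f_af_b\kappa_{a+b}|<\infty$. This also gives the absolute convergence of Eq. 1.

Let $H_{a,b}$ be the value of Eq. 9 when $T_1=a$, $T'_1=b$ and all other halting times are $0$. These events are disjoint and have probabilities $p^{2m}q^{a+b}$. Set $H_{a,b}=0$ if an index is negative. The $H_{a,b}$ are the rectangular partial sums of one double series, whose $(a,b)$ term has modulus at least $|f_af_b\kappa_{a+b}|/(m^2q^{a+b})$. That term equals $H_{a,b}-H_{a-1,b}-H_{a,b-1}+H_{a-1,b-1}$. Therefore

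$$\sum_{a,b}|f_af_b\kappa_{a+b}|\le4m^2\sum_{a,b}q^{a+b}|H_{a,b}|\le4m^2p^{-2m}\,\mathbb E|\widehat{\mathrm K}|<\infty.\qquad\square$$

### A.2 Proof of Prop. 4.2: The expectation need not exist

*Proof.* Let $\mathrm G_1,\mathrm G_2$ be the complete graphs on $2$ and $17$ vertices, with degrees $d_1=1$ and $d_2=16$. Take a single label, all-ones vectors, $m=1$, $r_i=N_i$, $p=\frac12$ and $\mu_n=32^{-n}$. Then $\kappa_n=34\cdot16^n$, so Eq. 1 converges. The modulation function $f_l=\binom{2l}{l}4^{-l}32^{-l}$ lies between $32^{-l}/(2l+1)$ and $32^{-l}$.

Condition on $T_1=n$ and $T'_1=0$, an event of probability $2^{-n-2}$. Each $\mathbf D_i$ is then plus or minus the identity, so

$$|\phi_i|=N_i\,\Big|\sum_{l=0}^n\varepsilon_l\sqrt{f_l}\,(\sqrt2\,d_i)^l\Big|,$$

where the $\varepsilon_l=g(l,1)\prod_{j\le l}z(1,j,1)$ are independent uniform signs. For the first graph, $|\phi_1|\ge2\,(1-\sum_{l\ge1}4^{-l})>1$. For the second, averaging over $\varepsilon_n$ shows that the conditional mean of $|\phi_2|$ is at least $\sqrt{f_n}\,(16\sqrt2)^n\ge4^n/\sqrt{2n+1}$. Hence

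$$\mathbb E|\widehat{\mathrm K}|\ge\sum_{n\ge0}\frac{2^{-n-2}\,4^n}{\sqrt{2n+1}}=\infty.\qquad\square$$
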